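# A short convergence proof for the alternating proximal gradient algorithm in partial sparse and partial group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Peng and Zhang relaxed a problem with penalty $\lambda_1\|\mathbf x\|_0+\lambda_2\|\mathbf y\|_{2,0}$ by Capped-$\ell_1$ functions. They proved that, under the Kurdyka-Łojasiewicz (KŁ) property, the alternating proximal gradient (APG) sequence has finite length and converges to a critical point. We give a short, self-contained proof of this theorem under the same hypotheses. The key observation is that the usual KŁ estimate for two consecutive iterates also holds for iterates arbitrarily far apart in time. Hence the steps that end near a given point have finite total length, however often the sequence leaves and returns, and compactness finishes the proof. Neither a uniformized KŁ property nor an induction confining the iterates to a neighborhood is needed. The limit is also shown to be d-stationary, and the companion theorem on the exactness of the relaxation is proved directly.

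**Keywords** Partial sparse and partial group sparse optimization; Capped-$\ell_1$ relaxation; Kurdyka-Łojasiewicz property; finite length; whole sequence convergence

**MSC(2010)** 90C26 · 90C46

## 1 Introduction

Sparse models penalize the number of nonzero entries of the unknown, and group sparse models [15] penalize the number of its nonzero groups. When one part of the unknown is sparse and another is group sparse, one arrives at the problem studied by Wu, Peng and Zhang [13]:

$$\min_{\mathbf x\in\mathbb R^n,\ \mathbf y\in\mathbb R^m}\ F_0(\mathbf x,\mathbf y):=f(\mathbf x,\mathbf y)+\lambda_1\|\mathbf x\|_0+\lambda_2\|\mathbf y\|_{2,0}.\tag{1.1}$$

Here $f$ is continuously differentiable and may be nonconvex, and $\lambda_1,\lambda_2>0$. The quantity $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$, and $\|\mathbf y\|_{2,0}$ counts the nonzero groups in a fixed partition $\mathbf y=(\mathbf y_{(1)},\dots,\mathbf y_{(J)})$. Replacing both counts by the Capped-$\ell_1$ penalty [16], with parameters $\alpha_1,\alpha_2>0$, gives the continuous problem

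$$\min_{\mathbf x\in\mathbb R^n,\ \mathbf y\in\mathbb R^m}\ F(\mathbf x,\mathbf y):=f(\mathbf x,\mathbf y)+\lambda_1\Phi_1(\mathbf x)+\lambda_2\Phi_2(\mathbf y),\tag{1.2}$$

where

$$\Phi_1(\mathbf x):=\sum_{i=1}^n\min\Big\{1,\frac{|x_i|}{\alpha_1}\Big\},\qquad \Phi_2(\mathbf y):=\sum_{j=1}^J\min\Big\{1,\frac{\|\mathbf y_{(j)}\|}{\alpha_2}\Big\}.$$

Relaxations of this type were shown to be exact for sparse problems in [6, 9] and for group sparse problems in [17]. The reference [13] proves exactness for (1.1) in its Theorem 4.1. Its Theorem 5.8, our main subject, states that the APG sequence for (1.2) has finite length and converges to a critical point when $F$ is a KŁ function.

Convergence proofs of this kind rest on an estimate that bounds each step in terms of the preceding one [2, 3]. The estimate is available only in a neighborhood where a KŁ inequality holds. Summing it over one stay in the neighborhood leaves an error equal to the length of the entering step, and a priori there may be infinitely many stays. The proofs known to us therefore arrange that one KŁ inequality applies to all late iterates, in one of two ways.

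- *Confinement.* The reference [4, Lemma 2.6 and Theorem 2.9] selects an iterate satisfying a smallness condition on its position and objective value. It then proves, by a joint induction, a length bound and the fact that later iterates stay in the neighborhood. See also [1, 3, 5].
- *Uniformization.* The reference [8] shows that the set of cluster points is compact, attracts the sequence and carries a single objective value. It then merges the local KŁ inequalities into one inequality on a tube around that set. This is the route of [13], and it remains in use in recent work such as [14].

In this paper, we show that this stage of the proof can be omitted. Since the objective values decrease, the same estimate bounds a step in terms of *any* earlier step that ended in the neighborhood. It therefore telescopes along the successive visits, and re-entries cost nothing (Lemma 5.3). Finite length becomes a local property, which passes to compact sets by a finite cover.

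This use of nonconsecutive iterates is our contribution; we have not found it in earlier convergence proofs for proximal methods. The closest idea we know is in [7], where the KŁ inequality bounds the length of piecewise subgradient curves and piecewise explicit gradient sequences. In those settings the error from the entering step does not arise. The two estimates in Lemma 5.2 are standard [4, 8], and Section 4 adapts the device of setting small entries to zero from [9, Section 5.2]. We prove all of these in full and use no result of [13].

Section 2 fixes the notation, and Section 3 recalls two notions of stationarity. Section 4 proves the exactness theorem and is not needed afterwards. Section 5 proves the convergence theorem, and Section 6 concludes.

## 2 Notations and preliminaries

**Notations:** All norms $\|\cdot\|$ are Euclidean. We write $\mathbf z=(\mathbf x,\mathbf y)$ and split $\mathbf z$ into blocks $\mathbf z_{(1)},\dots,\mathbf z_{(n+J)}$, namely the entries of $\mathbf x$ followed by the groups of $\mathbf y$. Put $(\mu_i,a_i)=(\lambda_1,\alpha_1)$ for $i\le n$ and $(\mu_i,a_i)=(\lambda_2,\alpha_2)$ for $i>n$. The penalty $P:=F-f$ is continuous and nonnegative, and $P=G-H$ with the convex functions

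$$G(\mathbf z):=\sum_i\frac{\mu_i}{a_i}\|\mathbf z_{(i)}\|,\qquad H(\mathbf z):=\sum_i\mu_i\max\Big\{0,\frac{\|\mathbf z_{(i)}\|}{a_i}-1\Big\}.$$

**Definition 2.1** [12] Let $h:\mathbb R^{n+m}\to\mathbb R$ be continuous. The *Fréchet subdifferential* $\widehat\partial h(\mathbf w)$ consists of the vectors $\mathbf q$ such that

$$h(\mathbf z)\ge h(\mathbf w)+\langle\mathbf q,\mathbf z-\mathbf w\rangle+o(\|\mathbf z-\mathbf w\|)\quad\text{as }\mathbf z\to\mathbf w.$$

The *limiting subdifferential* $\partial h(\mathbf w)$ consists of all limits of vectors $\mathbf q^j\in\widehat\partial h(\mathbf w^j)$ with $\mathbf w^j\to\mathbf w$. It contains $\widehat\partial h(\mathbf w)$, and for convex $h$ it is the usual subdifferential.

**Definition 2.2** [3, 8] $F$ is a *KŁ function* if, for each $\mathbf w$ with $\partial F(\mathbf w)\neq\emptyset$, there are an open neighborhood $U$ of $\mathbf w$, a number $\eta\in(0,\infty]$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$ such that $\psi(0)=0$, $\psi$ is $C^1$ with $\psi'>0$ on $(0,\eta)$, and

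$$\psi'\big(F(\mathbf z)-F(\mathbf w)\big)\,\mathrm{dist}\big(\mathbf 0,\partial F(\mathbf z)\big)\ge1\quad\text{whenever }\mathbf z\in U,\ \ 0<F(\mathbf z)-F(\mathbf w)<\eta.\tag{2.1}$$

We need two textbook facts. First, a finite convex function $h$ has a nonempty subdifferential and directional derivatives $h'(\mathbf z;\mathbf v):=\lim_{s\downarrow0}(h(\mathbf z+s\mathbf v)-h(\mathbf z))/s$ at every point, and [11, Section 23]

$$\langle\xi,\mathbf v\rangle\le h'(\mathbf z;\mathbf v)\le h(\mathbf z+\mathbf v)-h(\mathbf z)\quad\text{for all }\xi\in\partial h(\mathbf z).\tag{2.2}$$

Second, if a function $h$ has an $L$-Lipschitz gradient, then integration along a segment gives

$$h(\mathbf z+\mathbf v)\le h(\mathbf z)+\langle\nabla h(\mathbf z),\mathbf v\rangle+\tfrac L2\|\mathbf v\|^2.\tag{2.3}$$

## 3 Stationary points of problem (1.2)

**Definition 3.1** [10, 13] A point $\mathbf z$ is a *critical point* of problem (1.2) if $\mathbf 0\in\nabla f(\mathbf z)+\partial G(\mathbf z)-\partial H(\mathbf z)$. It is a *d-stationary point* if $F'(\mathbf z;\mathbf v)\ge0$ for all $\mathbf v$.

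Each of $G,H$ is a convex function of $\mathbf x$ plus a convex function of $\mathbf y$, so its subdifferential is the product of the two partial ones. Thus criticality here is the same as in [13, Definition 3.1]. The following implication is well known; see [10].

**Lemma 3.2** *Every d-stationary point of problem (1.2) is a critical point.*

*Proof* Let $\mathbf z$ be d-stationary and pick $\xi\in\partial H(\mathbf z)$. By (2.2), for every $\mathbf v$,

$$G(\mathbf z+\mathbf v)-G(\mathbf z)\ge G'(\mathbf z;\mathbf v)\ge H'(\mathbf z;\mathbf v)-\langle\nabla f(\mathbf z),\mathbf v\rangle\ge\langle\xi-\nabla f(\mathbf z),\mathbf v\rangle.$$

Hence $\xi-\nabla f(\mathbf z)\in\partial G(\mathbf z)$. □

## 4 Equivalence of problems (1.1) and (1.2)

The next statement is [13, Theorem 4.1]. Its proof uses no stationarity conditions and does not presuppose that a minimizer exists.

**Theorem 4.1** *Suppose $\|\nabla f(\mathbf z)\|<\kappa:=\min\{\lambda_1/\alpha_1,\lambda_2/\alpha_2\}$ for all $\mathbf z\in\mathbb R^{n+m}$.*

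(i) *Problems (1.1) and (1.2) have the same optimal value and the same global minimizers.*

(ii) *Every local minimizer $\mathbf z$ of (1.2) is a local minimizer of (1.1), and $F_0(\mathbf z)=F(\mathbf z)$.*

*Proof* Given $\mathbf z$, let $S:=\{i:\|\mathbf z_{(i)}\|<a_i\}$, and obtain $\tilde{\mathbf z}$ from $\mathbf z$ by setting the blocks in $S$ to zero. By the definitions, $F\le F_0$ everywhere and $F(\tilde{\mathbf z})=F_0(\tilde{\mathbf z})$. If $\tilde{\mathbf z}\ne\mathbf z$ and $0<s\le1$, then $\mathbf z_s:=\mathbf z+s(\tilde{\mathbf z}-\mathbf z)$ satisfies

$$P(\mathbf z)-P(\mathbf z_s)=s\sum_{i\in S}\frac{\mu_i}{a_i}\|\mathbf z_{(i)}\|\ge s\kappa\|\tilde{\mathbf z}-\mathbf z\|>f(\mathbf z_s)-f(\mathbf z),\tag{4.1}$$

where the last step is the mean value theorem. That is, $F(\mathbf z_s)<F(\mathbf z)$.

Taking $s=1$ gives $F_0(\tilde{\mathbf z})\le F(\mathbf z)\le F_0(\mathbf z)$, which also holds when $\tilde{\mathbf z}=\mathbf z$. So $\inf F=\inf F_0$, and every global minimizer of $F_0$ minimizes $F$.

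If $\mathbf z$ minimizes $F$ over a neighborhood $W$ of $\mathbf z$, then (4.1) with small $s$ forces $\tilde{\mathbf z}=\mathbf z$. Hence $F_0(\mathbf z)=F(\mathbf z)\le F(\mathbf w)\le F_0(\mathbf w)$ for all $\mathbf w\in W$. This proves (ii), and the case $W=\mathbb R^{n+m}$ completes (i). □

## 5 The APG algorithm for problem (1.2)

### 5.1 Scheme of the algorithm

Given $\mathbf z^0$ and step sizes $t_1,t_2>0$, the APG algorithm of [13], an instance of the method of [8], computes for $k=1,2,\dots$

$$\begin{aligned}
\mathbf x^k&\in\arg\min_{\mathbf x}\Big\{\langle\nabla_{\mathbf x}f(\mathbf x^{k-1},\mathbf y^{k-1}),\mathbf x-\mathbf x^{k-1}\rangle+\frac{\|\mathbf x-\mathbf x^{k-1}\|^2}{2t_1}+\lambda_1\Phi_1(\mathbf x)\Big\},\\
\mathbf y^k&\in\arg\min_{\mathbf y}\Big\{\langle\nabla_{\mathbf y}f(\mathbf x^{k},\mathbf y^{k-1}),\mathbf y-\mathbf y^{k-1}\rangle+\frac{\|\mathbf y-\mathbf y^{k-1}\|^2}{2t_2}+\lambda_2\Phi_2(\mathbf y)\Big\}.
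\end{aligned}\tag{5.1}$$

Both objectives are continuous and coercive, so minimizers exist, and any choice among them is allowed. Put $D:=\mathrm{diag}(I_n/t_1,I_m/t_2)$ and

$$d_k:=\|\mathbf z^k-\mathbf z^{k-1}\|,\qquad \mathbf g^k:=\big(\nabla_{\mathbf x}f(\mathbf x^{k-1},\mathbf y^{k-1}),\ \nabla_{\mathbf y}f(\mathbf x^k,\mathbf y^{k-1})\big),$$

$$Q_k(\mathbf z):=\langle\mathbf g^k,\mathbf z-\mathbf z^{k-1}\rangle+\tfrac12\langle D(\mathbf z-\mathbf z^{k-1}),\mathbf z-\mathbf z^{k-1}\rangle.$$

Adding the two minimality properties in (5.1) gives the only fact about the algorithm that we use:

$$P(\mathbf z^k)+Q_k(\mathbf z^k)\le P(\mathbf z)+Q_k(\mathbf z)\quad\text{for all }\mathbf z\in\mathbb R^{n+m}.\tag{5.2}$$

### 5.2 Convergence analysis

**Assumption 5.1**

(i) $f(\mathbf z)\to\infty$ as $\|\mathbf z\|\to\infty$.

(ii) For all $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$,

$$\begin{aligned}\|\nabla_{\mathbf x}f(\mathbf x,\mathbf y)-\nabla_{\mathbf x}f(\mathbf x',\mathbf y')\|&\le L_1(\|\mathbf x-\mathbf x'\|+\|\mathbf y-\mathbf y'\|),\\ \|\nabla_{\mathbf y}f(\mathbf x,\mathbf y)-\nabla_{\mathbf y}f(\mathbf x,\mathbf y')\|&\le L_2\|\mathbf y-\mathbf y'\|.\end{aligned}$$

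(iii) $0<t_1<1/L_1$ and $0<t_2<1/L_2$.

This is [13, Assumption 5.1] without the condition $\inf F>-\infty$, which follows from (i). We begin with the two standard estimates.

**Lemma 5.2** *Suppose Assumption 5.1 (ii) and (iii) hold. There are $\rho,b>0$ such that, for every $k\ge1$,*

(i) $\rho d_k^2\le F(\mathbf z^{k-1})-F(\mathbf z^k)$;

(ii) *some $\mathbf q^k\in\widehat\partial F(\mathbf z^k)$ satisfies $\|\mathbf q^k\|\le b\,d_k$.*

*Proof* (i) Let $\rho:=\frac12\min\{1/t_1-L_1,\,1/t_2-L_2\}$. Applying (2.3) first in $\mathbf x$ and then in $\mathbf y$ gives

$$\begin{aligned}f(\mathbf z^k)-f(\mathbf z^{k-1})&\le\langle\mathbf g^k,\mathbf z^k-\mathbf z^{k-1}\rangle+\tfrac{L_1}2\|\mathbf x^k-\mathbf x^{k-1}\|^2+\tfrac{L_2}2\|\mathbf y^k-\mathbf y^{k-1}\|^2\\&\le Q_k(\mathbf z^k)-\rho d_k^2.\end{aligned}$$

By (5.2) with $\mathbf z=\mathbf z^{k-1}$, we have $Q_k(\mathbf z^k)\le P(\mathbf z^{k-1})-P(\mathbf z^k)$, and (i) follows.

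(ii) Inequality (5.2) says that $F(\mathbf z)-F(\mathbf z^k)\ge(f-Q_k)(\mathbf z)-(f-Q_k)(\mathbf z^k)$ for all $\mathbf z$. So, by Definition 2.1,

$$\mathbf q^k:=\nabla(f-Q_k)(\mathbf z^k)=\nabla f(\mathbf z^k)-\mathbf g^k-D(\mathbf z^k-\mathbf z^{k-1})\in\widehat\partial F(\mathbf z^k).$$

The $\mathbf x$-part and the $\mathbf y$-part of $\nabla f(\mathbf z^k)-\mathbf g^k$ have norms at most $2L_1d_k$ and $L_2d_k$. Thus $b:=2L_1+L_2+\max\{1/t_1,1/t_2\}$ works. □

The next lemma is the core of the proof.

**Lemma 5.3** *Suppose Assumption 5.1 (ii) and (iii) hold and $F$ is a KŁ function. Then every $\mathbf w\in\mathbb R^{n+m}$ has an open neighborhood $U$ such that*

$$\sum_{k\ge1:\ \mathbf z^k\in U}d_k<\infty.$$

*Proof* If $\mathbf w$ is not a cluster point of $\{\mathbf z^k\}$, some neighborhood is visited only finitely often. So let $\mathbf w$ be a cluster point. By Lemma 5.2 (i) and the continuity of $F$, the numbers $r_k:=F(\mathbf z^k)-F(\mathbf w)$ decrease to $0$, and $d_k\to0$. If some $r_k=0$, all later steps vanish, so we may assume that $r_k>0$ for all $k$.

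Lemma 5.2 (ii) gives $\mathbf 0\in\partial F(\mathbf w)$, so Definition 2.2 provides $U$, $\eta$ and $\psi$. The set $K:=\{k\ge1:\mathbf z^k\in U,\ r_k<\eta\}$ omits only finitely many visits to $U$. Take any $k<l$ in $K$, *not necessarily consecutive integers*. By (2.1) and Lemma 5.2,

$$b\,d_k\,\psi'(r_k)\ge1\qquad\text{and}\qquad r_k-r_l\ge r_{l-1}-r_l\ge\rho d_l^2.$$

In particular $d_k>0$. The concavity of $\psi$ and the inequality $(d_l-d_k)^2\ge0$ now give

$$\frac b\rho\big(\psi(r_k)-\psi(r_l)\big)\ \ge\ \frac b\rho\,\psi'(r_k)(r_k-r_l)\ \ge\ \frac{d_l^2}{d_k}\ \ge\ 2d_l-d_k.\tag{5.3}$$

With $V_k:=d_k+\frac b\rho\psi(r_k)\ge0$, this reads $d_l\le V_k-V_l$. Listing $K$ as $k_1<k_2<\cdots$ and telescoping, we obtain $\sum_{j\ge2}d_{k_j}\le V_{k_1}<\infty$. □

We can now prove [13, Theorem 5.8], with d-stationarity added to its conclusion.

**Theorem 5.4** *Let $\{\mathbf z^k\}$ satisfy (5.1). If Assumption 5.1 holds and $F$ is a KŁ function, then*

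(i) $\sum_{k=0}^\infty\|\mathbf z^{k+1}-\mathbf z^k\|<\infty$;

(ii) *$\{\mathbf z^k\}$ has a limit $\mathbf z^*$, which is a d-stationary point, and hence a critical point, of problem (1.2).*

*Proof* (i) The iterates lie in $\{\mathbf z:F(\mathbf z)\le F(\mathbf z^0)\}$, which is compact because $F$ is continuous, $F\ge f$ and $f$ is coercive. Finitely many of the neighborhoods in Lemma 5.3 cover this set. So $\sum_k d_k$ is bounded by a finite sum of finite numbers.

(ii) By (i), $\{\mathbf z^k\}$ is a Cauchy sequence. Let $\mathbf z^*$ be its limit, so that $\mathbf g^k\to\nabla f(\mathbf z^*)$. Fix $\mathbf v$ and $s>0$, put $\mathbf z=\mathbf z^*+s\mathbf v$ in (5.2), and let $k\to\infty$:

$$0\le P(\mathbf z^*+s\mathbf v)-P(\mathbf z^*)+s\langle\nabla f(\mathbf z^*),\mathbf v\rangle+\tfrac{s^2}2\langle D\mathbf v,\mathbf v\rangle.$$

Dividing by $s$ and letting $s\downarrow0$ gives $F'(\mathbf z^*;\mathbf v)\ge0$. So $\mathbf z^*$ is d-stationary, and it is critical by Lemma 3.2. □

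**Remark 5.5** For $l=k+1$, inequality (5.3) is the classical estimate used in [4, 8, 13]. Allowing any $l>k$ costs only the observation $r_k\ge r_{l-1}$. That observation replaces the smallness condition and the induction of [4]. It also replaces the analysis of the cluster set and the uniformized KŁ lemma of [8], which appear in [13] as Theorem 5.5 and Lemma 5.7. The proof of the uniformized lemma uses a finite cover too, but it must then build a common desingularizing function and a tube on which that function is valid. Here the cover is applied directly to the series.

**Remark 5.6** The confinement argument has the merit of needing the KŁ property at only one cluster point $\mathbf w$, and no coercivity. Our argument gives this as well. The proof of Lemma 5.3 uses the KŁ property only at $\mathbf w$, and we may shrink $U$ to an open ball with center $\mathbf w$ and radius $\varepsilon$. Put

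$$u_k:=\max\{0,\ \varepsilon-\|\mathbf z^k-\mathbf w\|\}.$$

Then $u_k-u_{k-1}$ is at most $d_k$ if $\mathbf z^k\in U$, and at most $0$ otherwise. A nonnegative sequence with summable increases converges, and the limit of $u_k$ is $\varepsilon$ because $\mathbf w$ is a cluster point. Hence $\mathbf z^k\to\mathbf w$. All late iterates then lie in $U$, so $\sum_kd_k<\infty$.

## 6 Conclusion

We reproved the convergence theorem of [13] under its original hypotheses, by telescoping the KŁ estimate along the visits to a single neighborhood and then using compactness. The proof needs no confinement induction, uniformized KŁ property or Clarke calculus, and it yields a d-stationary limit. We also obtained the exactness theorem of [13] from one application of the mean value theorem. The finite length argument uses the algorithm only through Lemma 5.2, so it applies to any bounded sequence satisfying those two estimates for a continuous KŁ function.
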